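\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bL}{\mathbf{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\td}{td}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Range and Rate of Asymptotic Independence for the Smallest and Largest Angles on Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take $n$ independent uniform points on the unit sphere of $\RR^p$. Qi and Yang (2026) proved that the minimum and the maximum of their pairwise angles are asymptotically independent when $p\to\infty$. This paper shows that the whole vector of the $k$ smallest angles is asymptotically independent of the vector of the $k$ largest, in total variation, whenever $k=o(n^{1-1/p}\min\{n,p\})$. The dimension $p\ge2$ may depend on $n$ in any way. This order of magnitude is the largest possible when $p$ is fixed and when $p$ is at least of order $\ln n$. For $\ln n\ll p\ll n$, independence holds up to $k=(1/4-\varepsilon)np$ and fails completely from $k=(1/2+\varepsilon)np$ on. The paper also determines the exponent of the rate of convergence for $k=1$, which has a phase transition at $p\approx24.7\ln n$.
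\end{abstract}

\section{Introduction}\label{intro}

Many questions about directional data, sample correlations and random codes concern the angles between random points of
\[
\mathbb S^{p-1}=\{x\in\RR^p:\|x\|=1\}.
\]
For example, one may reject the hypothesis of uniformity when some observations are too close together or too nearly opposite. This is the packing test of Cai et al.~\cite{CFJ13}, whose power was recently analysed by Pham~\cite{Pham}. To calibrate a test that uses many extreme angles from both ends, one needs their joint null distribution.

Let $X_1,\ldots,X_n$ be independent and uniformly distributed on $\mathbb S^{p-1}$, where $p\ge2$. Each of the $N=\binom n2$ angles
\[
\Theta_{ij}=\arccos(X_i^TX_j),\qquad 1\le i<j\le n,
\]
has density
\[
f_p(\theta)=\frac{\Gamma(p/2)}{\sqrt\pi\,\Gamma((p-1)/2)}(\sin\theta)^{p-2},\qquad0\le\theta\le\pi.
\]
We write $F$ for the corresponding distribution function and
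\[
\Theta_{\min}=\Theta_{(1)}\le\cdots\le\Theta_{(N)}=\Theta_{\max}
\]
for the ordered angles. The angles are pairwise independent, but all of them are functions of only $n(p-1)$ parameters.

Cai et al.~\cite{CFJ13} found the limit laws of $\Theta_{\min}$ and $\Theta_{\max}$ and proved their asymptotic independence for fixed $p$. Qi and Yang~\cite{QY} settled the case $p\to\infty$: after a normalization valid for all growth rates of $p$, the pair converges weakly to two independent reversed Gumbel variables. Poisson limits for a bounded number of extreme sample correlations were obtained by Hero and Rajaratnam~\cite{HR} and Heiny et al.~\cite{HMY}. Hansen~\cite{Hansen} gives an $O(1/n)$ total variation bound for exceedance counts in a family of models that includes ours when $p\ge n$.

The usual tool in this area is the Chen--Stein method; see Decreusefond et al.~\cite{DST} for a version that applies to point processes. For the $k$ most extreme angles, its standard error term is the expected number of pairs of them with a common index. This is of order $k^2/n$, so the method gives the range $k=o(\sqrt n)$, and the rate $O(1/n)$ for $k=1$. For independent observations, the exact range and rate are known from Falk and Reiss~\cite{FR} and Falk and Kohne~\cite{FK}.

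Our aim is to find the range and the rate for the angles. We show that $\sqrt n$ is the true range only on the circle. The range is $n^{1-1/p}$ in fixed dimension $p$. When $\ln n\lesssim p\ll n$ it has the order $np$ of the number of parameters of the entire sample. We also show that the rate for $k=1$ varies between $n^{-1}$ and $n^{-2}$ according to the limit of $(\ln n)/p$.

Section~\ref{main} states the results and compares them with earlier work. Section~\ref{proofs} contains the lemmas and the proofs.

\section{Main Results}\label{main}

Throughout, $p=p_n\ge2$ and $1\le k=k_n\le N/2$, and limits are taken as $n\to\infty$. Put
\[
\bS_k=(\Theta_{(1)},\ldots,\Theta_{(k)}),\qquad
\bL_k=(\Theta_{(N)},\ldots,\Theta_{(N-k+1)}).
\]
We measure the dependence between these vectors by
\[
D_{n,k}=\dtv\big(\mathcal L(\bS_k,\bL_k),\ \mathcal L(\bS_k)\otimes\mathcal L(\bL_k)\big),
\]
where $\mathcal L$ denotes the law and $\dtv(P,Q)=\sup_B|P(B)-Q(B)|$. Clearly $D_{n,k}$ is nondecreasing in $k$. Let $\tau_1<\tau_2<\cdots$ and $\tau_1'<\tau_2'<\cdots$ be the points of two independent Poisson processes of unit rate on $(0,\infty)$.

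The main result is the following.

\begin{theorem}\label{thm1}
Assume that $k=o(n^2)$ and that one of the following conditions holds.

\noindent(a) $p$ is fixed and $k=o(n^{1-1/p})$.

\noindent(b) $p\to\infty$ and $k\le p\,n^{1-1/p}/50$.

\noindent(c) $p/\ln n\to\infty$ and $\limsup k/(np)<1/4$.

\noindent Then $D_{n,k}\to0$. Moreover, the total variation distance between the laws of
\[
\big(NF(\Theta_{(i)}),\ NF(\pi-\Theta_{(N+1-i)})\big)_{1\le i\le k}
\qquad\text{and}\qquad(\tau_i,\tau_i')_{1\le i\le k}
\]
tends to zero.
\end{theorem}

The next theorem shows where independence ends.

\begin{theorem}\label{thm2}
(a) Let $p$ be fixed. If $\liminf k/n^{1-1/p}>0$, then $\liminf D_{n,k}>0$. If $k/n^{1-1/p}\to\infty$, then $D_{n,k}\to1$.

\noindent(b) If $p\to\infty$ and $\liminf k/(np)>1/2$, then $D_{n,k}\to1$.

\noindent(c) For any sequence $p_n\ge2$, if $\liminf k/n^2>0$, then $\liminf D_{n,k}>0$.
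\end{theorem}

The two theorems can be summarized in terms of a single scale.

\begin{corollary}\label{cor1}
Let $k_n^*=n^{1-1/p}\min\{n,p\}$. For every sequence $p_n\ge2$, we have $D_{n,k}\to0$ whenever $k=o(k_n^*)$. If $p$ is fixed or $\liminf p/\ln n>0$, there is a sequence $k=O(k_n^*)$ with $\liminf D_{n,k}>0$.
\end{corollary}

We now turn to the rate for the pair $(\Theta_{\min},\Theta_{\max})$. For $0<\beta<\infty$ define
\begin{equation}\label{alpha}
\alpha(\beta)=\frac{2\ln\{(1-r)^2(1+2r)\}}{\ln(1-r^2)}-3,\qquad r=\sqrt{1-e^{-4\beta}},
\end{equation}
and put $\alpha(\infty)=1$. The inequality $\alpha(\beta)>2$ is equivalent to $(1+2r)^2<(1-r)(1+r)^5$, that is, to $r^4+4r^3+5r^2<1$. Let $r_*$ be the positive root of $r^4+4r^3+5r^2=1$, and let
\[
\beta_*=-\tfrac14\ln(1-r_*^2)\approx0.0404.
\]
Thus $\alpha(\beta)>2$ for $\beta<\beta_*$, $\alpha(\beta_*)=2$, and $\alpha(\beta)<2$ for $\beta>\beta_*$.

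\begin{theorem}\label{thm3}
Assume $(\ln n)/p\to\beta\in[0,\infty]$, where $\beta=\infty$ includes fixed $p$.

\noindent(a) If $\beta<\beta_*$, then $n^2D_{n,1}\to4e^{-2}$.

\noindent(b) If $\beta\ge\beta_*$, then $D_{n,1}=n^{-\alpha(\beta)+o(1)}$.
\end{theorem}

We close the section with some comparisons. For $k=1$, condition (b) of Theorem~\ref{thm1} holds for every sequence $p\to\infty$. The normalized levels $\theta_n(s)$ of Qi and Yang satisfy $NF(\theta_n(s))\to e^{s/2}/(2\sqrt{2\pi})$ by \cite[Lemma 3.3]{QY}, so their main theorem follows from this special case. They point out that the limit law shows no phase transition in $\beta$ once it is suitably normalized. Theorem~\ref{thm3} shows that the rate has one. No normalization can remove it, since $D_{n,1}$ is unchanged by strictly monotone transformations of either angle.

Two gaps remain in the range. For $\ln n\ll p\ll n$, we locate the transition only between $np/4$ and $np/2$. For $1\ll p\ll\ln n$, our bounds differ by a factor of order $n^{1/p}=n^{o(1)}$.

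The proof of Theorem~\ref{thm1} follows Lindeberg's scheme: the angles at one point after another are replaced by independent ones. Each step is an instance of the broken sample problem with a hidden direction. The computation of the second moment through the cycles of a random permutation is due to Bai and Hsing~\cite{BH}, and was extended to unequal sample sizes by Jiao et al.~\cite{JWX}. Gong et al.~\cite{GWX} average it over a hidden direction in a Gaussian model. We also use a doubly centered expansion in the spirit of Han and Niles-Weed~\cite{HN}. The additional difficulty here is that $p$ or more angles from one point to given points have a singular law. The second moment is then infinite, and the range of $k$ is decided by the way it is truncated. Theorem~\ref{thm2} uses algebraic relations among unlabelled distances, an idea familiar from rigidity theory~\cite{GTT}. Theorem~\ref{thm3} is governed by triangles, as is the detection of geometry in random graphs~\cite{BDER}.

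\section{Proofs}\label{proofs}

The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $p_0$ is a sufficiently large absolute constant. We write $[m]=\{1,\ldots,m\}$ and $\angle(x,z)=\arccos(x^Tz)$. The uniform law on $\mathbb S^{p-1}$ is $\sigma$, and the law with density $f_p$ is $\mu$. The points $Z$ and $Z'$ have law $\sigma$ and are independent of each other and of the $X_i$. All limit statements remain valid along subsequences.

The first lemma is standard. Part (i) follows from rotation invariance by removing leaves one at a time. Part (ii) follows from the density of the first $j$ coordinates of $Z$ by a linear change of variables.

\begin{lemma}\label{basic}
(i) Angles indexed by the edges of a forest are independent with law $\mu$. In particular, the number of angles in any Borel set has variance at most its mean.

\noindent(ii) Let $j\le p-1$, and let $x_1,\ldots,x_j$ be linearly independent with Gram matrix $\Sigma$. Then $(Z^Tx_i)_{i\le j}$ has density
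\[
c_{p,j}(\det\Sigma)^{-1/2}(1-y^T\Sigma^{-1}y)^{(p-j-2)/2}
\]
on $\{y:y^T\Sigma^{-1}y<1\}$, where $c_{p,j}=\pi^{-j/2}\Gamma(\frac p2)/\Gamma(\frac{p-j}2)\le p^{j/2}$.
\end{lemma}

Unless stated otherwise, we work with
\[
A=[0,\theta]\cup[\pi-\theta,\pi],\qquad q=\mu(A)=2F(\theta)\in(0,\tfrac12].
\]
For $j\le p-1$, let $\rho_j$ be the density of $(X_i,\angle(Z,X_i))_{i\le j}$ with respect to $(\sigma\otimes\mu)^j$. Let $\rho_j^A$ be $\rho_j$ times the indicator that all $j$ angles lie in $A$. Norms of densities are taken with respect to their reference measure.

\begin{lemma}\label{split}
Let $2\le j\le p-1$ and $0<\varepsilon<1$. Then $\rho_j^A=\rho'+\rho''$ with $\rho',\rho''\ge0$ and
\[
\|\rho'\|_2^2\le(C\sqrt p)^{j+1}q\ln(e/\varepsilon),\qquad\|\rho''\|_1\le\varepsilon.
\]
If $p\ge4$, then also $\|\rho_2^A\|_2^2\le Cp^{3/2}q$.
\end{lemma}

\begin{proof}
Write $\phi_i=\angle(Z,X_i)$ and $X_i=Z\cos\phi_i+X_i'\sin\phi_i$. Given $Z$ and the $\phi_i$, the $X_i'$ are independent uniform unit vectors in $Z^\perp$. Hence the volume $V$ of the parallelepiped spanned by $X_1',\ldots,X_j'$ is independent of the $\phi_i$.

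Let $\Sigma$ be the Gram matrix of $X_1,\ldots,X_j$, and let $H$ be the distance from $Z$ to their span. Then $H^2=1-y^T\Sigma^{-1}y$, where $y_i=\cos\phi_i$. Computing the volume spanned by $Z,X_1,\ldots,X_j$ in two ways gives $H\sqrt{\det\Sigma}=V\prod_i\sin\phi_i$. So $H$ and $V$ are functions of $(X_i,\phi_i)_{i\le j}$, and by Lemma~\ref{basic}(ii),
\[
\rho_j=\frac{c_{p,j}H^{p-j-1}}{V\prod_if_p(\phi_i)}
\]
on the set where $\rho_j>0$. If $\phi_1\in A$, then $H\le\sin\theta$. For $\eta\ge0$ put $\rho'=\rho_j^A\one\{V\ge\eta\}$ and $\rho''=\rho_j^A-\rho'$. Then $\|\rho''\|_1\le\PP(V<\eta)$. Since $\|\rho'\|_2^2$ is the expectation of $\rho'$ at $(X_i,\phi_i)_{i\le j}$,
\begin{align}
\|\rho'\|_2^2&\le c_{p,j}(\sin\theta)^{p-j-1}(2\theta)^j\,\EE[V^{-1};V\ge\eta]\notag\\
&\le(C\sqrt p)^{j+1}q\,\EE[V^{-1};V\ge\eta].\label{rhoprime}
\end{align}
Here we used $2\theta\le\pi\sin\theta$ and $q\ge2c_{p,1}(\sin\theta)^{p-1}/(p-1)\ge c\,p^{-1/2}(\sin\theta)^{p-1}$.

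By the Gram--Schmidt procedure, $V=\prod_{i=1}^{j-1}B_i^{1/2}$ with independent $B_i\sim\mathrm{Beta}(\frac{p-1-i}2,\frac i2)$. For $i\le p-3$,
\[
\EE B_i^{-1/2}=\frac{\Gamma(\frac{p-2-i}2)\Gamma(\frac{p-1}2)}{\Gamma(\frac{p-1-i}2)\Gamma(\frac{p-2}2)}\le C\sqrt{\frac p{p-1-i}}.
\]
Taking $j=2$ and $\eta=0$ in \eqref{rhoprime} proves the last assertion.

For all $i\le p-2$ we have $\PP(B_i^{1/2}\le v)\le Cv\sqrt{p/(p-1-i)}$. This is Markov's inequality for $i\le p-3$. For $i=p-2$ it holds because $B_i^{1/2}$ is distributed as the absolute value of a coordinate of a uniform point of $\mathbb S^{p-2}$. Condition on $B_1,\ldots,B_{j-2}$ and use $\prod_{i=1}^{j-1}(p-1-i)\ge((p-2)/e)^{j-1}$. This gives $\PP(V\le v)\le C_1^jv$ for an absolute constant $C_1\ge1$, and hence $\EE[V^{-1};V\ge\eta]\le1+C_1^j\ln(1/\eta)$ for $0<\eta<1$. Now take $\eta=\varepsilon C_1^{-j}$.
\end{proof}

For $p\ge3$, let $G_l$ be the Gegenbauer polynomial of degree $l$ and index $(p-2)/2$, normalized by $G_l(1)=1$. The functions $G_l(\cos\cdot)$ form an orthogonal basis of $L^2(\mu)$. We use the Funk--Hecke and Laplace formulas \cite[Chapter 2]{AH}:
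\begin{align}
\EE\,G_l(z^TX_1)G_{l'}(z'^TX_1)&=\one\{l=l'\}\,G_l(z^Tz')\,\EE\,G_l(z^TX_1)^2,\label{FH}\\
G_l(\cos\gamma)&=\EE(\cos\gamma+\mathrm iS\sin\gamma)^l.\label{Lap}
\end{align}
Here $z,z'$ are unit vectors, and $S$ has density $g(s)\propto(1-s^2)^{(p-4)/2}$ on $(-1,1)$. Define
\[
\kappa(\gamma)=\sum_{l\ge1}|G_l(\cos\gamma)|,\qquad d=p-2,\qquad\Psi(v)=\Big(1+\frac vd\Big)^d\Big(1+\frac dv\Big)^v.
\]

\begin{lemma}\label{gegen}
Let $p\ge p_0$ and $\kappa=\kappa(\angle(Z,Z'))$. Then
\[
\EE\kappa^3\le Cp^{-3/2},\qquad\EE[\Psi(\kappa);\kappa>\tfrac12]\le Ce^{-cp}.
\]
\end{lemma}

\begin{proof}
The modulus $W=|\cos\gamma+\mathrm iS\sin\gamma|$ satisfies $W\le|\cos\gamma|+|S|$ and $1-W\ge\frac12(1-S^2)\sin^2\gamma$. By \eqref{Lap},
\begin{equation}\label{kappa1}
\kappa(\gamma)\le\EE\frac W{1-W}\le\frac{C(|\cos\gamma|+p^{-1/2})}{\sin^2\gamma}.
\end{equation}
Since $f_p(\gamma)/\sin^6\gamma\le Cf_{p-6}(\gamma)$, the first assertion follows. Also, by \eqref{kappa1}, there is an absolute constant $s_0<1$ such that $\kappa(\gamma)>\frac12$ implies $\sin\gamma\le s_0$.

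The functions $g$ and $g'$ vanish at $\pm1$, and $\int|g''|=4\max|g'|\le Cp$. Two integrations by parts in \eqref{Lap} give $|G_l(\cos\gamma)|\le\min\{1,Cp/(l\sin\gamma)^2\}$. Summing over $l$ yields $\kappa(\gamma)\le C\sqrt p/\sin\gamma$. Together with $v\ln(1+1/v)\le\min\{1,\sqrt v\}$, this gives
\[
f_p(\gamma)\Psi(\kappa(\gamma))\le\sqrt p\,\Big[\big(\sin\gamma+Cp^{-1/2}\big)\exp\Big(\min\big\{1,\sqrt{\kappa(\gamma)/d}\big\}\Big)\Big]^d.
\]
If $\sin\gamma\le\frac14$, the bracket is at most $e/4+Cp^{-1/2}$. If $\frac14<\sin\gamma\le s_0$, it is at most $s_0+Cp^{-1/4}$. Both bounds are below an absolute constant less than one when $p\ge p_0$, which proves the second assertion.
\end{proof}

We now describe one replacement step. Let $\psi(\phi)=\phi$ for $\phi\in A$ and $\psi(\phi)=*$ otherwise, and let $\nu$ be the image of $\mu$ under $\psi$. For $1\le m\le M$, put $Y_i=\psi(\angle(Z,X_i))$ for $i\le m$. Let $Y_{m+1},\ldots,Y_M$ be further independent variables with law $\nu$. Let $\widetilde Y$ list $Y_1,\ldots,Y_M$ in an independent, uniformly random order, and set
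\[
\delta(m,M)=\dtv\big(\mathcal L(X_1,\ldots,X_m,\widetilde Y),\ \sigma^m\otimes\nu^M\big).
\]

\begin{lemma}\label{step}
Let $m<n$ and $t=m/M$.

\noindent(i) For all $p\ge2$,
\[
\delta(m,M)\le p^{1/4}\sqrt{q\ln n}\sum_{j=2}^{p-1}(C\sqrt p\,t)^{j/2}+\frac1{n^2}+\sum_{j\ge p}\frac{(4nq)^j}{j!}.
\]
(ii) Put $a=\min\{1/p,\,p^{3/2}q\}$ and $b=\PP(\mathrm{Bin}(n,q)\ge p-1)$. For $p\ge p_0$,
\[
\delta(m,M)\le C\big(t\sqrt a+t^{3/2}p^{-3/4}+\sqrt b\big).
\]
\end{lemma}

\begin{proof}
Partition $A$ into finitely many intervals of positive length. Modify $\psi$ so that on $A$ it records only the interval containing its argument, and modify $\nu$ accordingly. Along nested partitions with mesh tending to zero, the resulting distances increase to $\delta(m,M)$. It therefore suffices to prove the bounds for each such finite-valued $\psi$.

Put $\ell_z(x,y)=\one\{\psi(\angle(z,x))=y\}/\nu(y)$. Its average over any one of $z,x,y$ equals $1$. Let $\iota:[m]\to[M]$ be an independent uniformly random injection. The density of $(X_1,\ldots,X_m,\widetilde Y)$ with respect to $\sigma^m\otimes\nu^M$ is
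\[
\Lambda(x,y)=\EE_{Z,\iota}\prod_{i=1}^m\ell_Z(x_i,y_{\iota(i)}),
\]
and we must bound $\frac12\|\Lambda-1\|_1$. For $j\le m$ write $w_j=\binom mj/\binom Mj$, so that $w_1=t$ and $w_j\le t^j$.

\medskip\noindent\emph{Proof of (i).}
Let $g_j=\EE_Z\prod_{i=1}^j(\ell_Z(x_i,y_i)-1)$. For a function $g$ of $j$ pairs $(x_i,y_i)$ define
\[
\mathcal Ug=\sum_{1\le i_1<\cdots<i_j\le m}\EE_\iota\,g(x_{i_1},y_{\iota(i_1)};\ldots;x_{i_j},y_{\iota(i_j)}).
\]
Since $g_1=0$, expanding the product gives $\Lambda-1=\sum_{j=2}^m\mathcal Ug_j$.

We always have $\|\mathcal Ug\|_1\le\binom mj\|g\|_1$. Also, $\binom Mj\mathcal Ug$ is a sum of $\binom mj\binom Mj$ copies of the symmetrization of $g$ in the $y$-variables, one for each choice of $j$ of the $x$'s and $j$ of the $y$'s. If $g$ has mean zero in each of its $2j$ arguments, these copies are orthogonal, so $\|\mathcal Ug\|_2^2\le w_j\|g\|_2^2$.

For a function $g(x,y)$ that vanishes at $y=*$, put
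\[
\mathcal Cg=(\mathrm{Id}-\EE_x)\Big(g-\frac{\one\{y=*\}}{1-q}\,\EE_yg\Big),
\]
where $\EE_x$ and $\EE_y$ denote integration against $\sigma$ and $\nu$. Then $\mathcal Cg$ has mean zero in both arguments, $\|\mathcal Cg\|_1\le4\|g\|_1$, and $\|\mathcal Cg\|_2^2\le\|g\|_2^2/(1-q)\le2\|g\|_2^2$. For $g=\ell_z\one\{y\ne*\}$, the expression in large parentheses equals $\ell_z-\one\{y=*\}/(1-q)$, so $\mathcal Cg=\ell_z-1$. Applying $\mathcal C$ in each of the $j$ pairs, we obtain
\begin{equation}\label{gj}
g_j=\mathcal C^{\otimes j}\bar\rho_j,\qquad\text{where }\ \bar\rho_j=\EE_Z\prod_{i=1}^j\ell_Z(x_i,y_i)\one\{y_i\ne*\}.
\end{equation}
Since $\|\bar\rho_j\|_1=q^j$, we have $\|\mathcal Ug_j\|_1\le(4nq)^j/j!$. We use this bound for $j\ge p$.

For $2\le j\le p-1$, the function $\bar\rho_j$ is the average of $\rho_j^A$ over the cells of the partition. Averaging increases neither the $L^1$ nor the $L^2$ norm. Lemma~\ref{split} with $\varepsilon=(4n)^{-j}n^{-2}$ thus gives
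\[
\|\mathcal Ug_j\|_1\le(2t)^{j/2}\|\rho'\|_2+\binom mj4^j\|\rho''\|_1
\le p^{1/4}\sqrt{q\ln n}\,(C\sqrt p\,t)^{j/2}+\frac1{n^2j!}.
\]
Summing over $j$ proves (i).

\medskip\noindent\emph{Proof of (ii).}
Let $\chi_\iota(y)$ be the indicator that at most $d=p-2$ of $y_{\iota(1)},\ldots,y_{\iota(m)}$ differ from $*$. Define $\Lambda'$ as $\Lambda$ with the extra factor $\chi_\iota$ inside the expectation. Then $0\le\Lambda'\le\Lambda$ and $\|\Lambda-\Lambda'\|_1\le b$, so
\begin{equation}\label{trunc}
\|\Lambda-1\|_1\le b+\big(\|\Lambda'\|_2^2-1+2b\big)^{1/2}.
\end{equation}
Let $\iota'$ be an independent copy of $\iota$. Then $\|\Lambda'\|_2^2=\EE_{Z,Z'}R$, where
\[
R=\EE_{\iota,\iota'}\int\chi_\iota\chi_{\iota'}\prod_{i=1}^mP(y_{\iota(i)},y_{\iota'(i)})\,d\nu^M,
\qquad P(y,y')=\EE_x\,\ell_Z(x,y)\ell_{Z'}(x,y').
\]
The kernel $P$ defines a symmetric Markov operator on $L^2(\nu)$. Let $\lambda=(\lambda_i)$ be its eigenvalues on the functions of mean zero. By \eqref{FH}, $P$ is the compression to the functions of $\psi$ of the operator on $L^2(\mu)$ with eigenvalues $G_l(Z^TZ')$, $l\ge0$. Compression does not increase the trace norm. Hence $|\lambda_i|\le1$ and $\sum_i|\lambda_i|\le\kappa$.

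The arcs $\iota(i)\to\iota'(i)$ form disjoint paths and cycles in $[M]$, where loops count as cycles. Without the indicators, each path contributes the factor $1$ to the integral, and each cycle of length $l$ contributes $\tr P^l=1+\sum_i\lambda_i^l$. Let $h_j$ be the complete homogeneous symmetric polynomial of degree $j$. For every finite real sequence $\lambda$,
\begin{equation}\label{cycle}
\EE_{\iota,\iota'}\prod_{\text{cycles }O}\Big(1+\sum_i\lambda_i^{|O|}\Big)=\sum_{j=0}^mw_jh_j(\lambda).
\end{equation}
To see this, take $\iota$ to be the inclusion and expand the product as a sum over the sets $I\subset[m]$ with $\iota'(I)=I$. A given set of size $j$ has this property with probability $1/\binom Mj$, and $\iota'$ then permutes it uniformly. By the cycle index formula, the mean of $\prod_O\sum_i\lambda_i^{|O|}$ over the permutations of $j$ elements is $h_j(\lambda)$.

Put $v=t\kappa$. If $v\le\frac12$, drop the indicators and use $|h_j(\lambda)|\le\kappa^j$ to get
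\begin{equation}\label{smallv}
R\le1+th_1(\lambda)+w_2h_2(\lambda)+2v^3.
\end{equation}

Suppose now that $v>\frac12$. Let $\omega=d/(d+v)$, and put $\Omega(*)=1$ and $\Omega(y)=\omega$ for $y\ne*$. Every vertex on a cycle lies in the range of $\iota$, so
\[
\chi_\iota\chi_{\iota'}\le\omega^{-d}\prod_{i\text{ on a cycle}}\Omega(y_i).
\]
With this bound, paths still contribute $1$, and a cycle of length $l$ contributes $\tr((\Omega P)^l)\ge0$, where $\Omega$ acts by multiplication. The inequalities of Weyl and Horn \cite[Section 3.3]{HJ} give $|\tr((\Omega P)^l)|\le\sum_is_i(\Omega)^ls_i(P)^l$, where the $s_i$ are the singular values in decreasing order. This sum equals $1+\sum_i(\omega|\lambda_i|)^l$. Apply \eqref{cycle} to the sequence $(\omega|\lambda_i|)$, and use $1-s\omega\ge(1-\omega)^s$ for $0\le s\le1$. We obtain
\[
R\le\omega^{-d}\prod_i(1-t\omega|\lambda_i|)^{-1}\le\omega^{-d}(1-\omega)^{-v}=\Psi(v).
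\]
Both factors of $\Psi$ are increasing, $v\le\kappa$, and $(1+v/d)^3\le(3v)^3\le27t^3d^3(1+\kappa/d)^3$. Therefore $R\le27t^3d^3\Psi(\kappa)$.

Note that $h_2(\lambda)=\frac12\{(\sum\lambda_i)^2+\sum\lambda_i^2\}\ge0$, and that $|th_1(\lambda)|\le v\le4v^3$ when $v>\frac12$. Together with \eqref{smallv}, this shows that in both cases
\begin{equation}\label{Rbound}
R\le1+th_1(\lambda)+t^2h_2(\lambda)+4t^3\kappa^3+27t^3d^3\Psi(\kappa)\one\{\kappa>\tfrac12\}.
\end{equation}

It remains to average over $Z$ and $Z'$. Since $\EE P(y,y')=1$, we have $\EE h_1(\lambda)=\EE\tr P-1=0$. By Lemma~\ref{gegen}, $\EE h_2(\lambda)\le\EE\kappa^2\le C/p$. For a second bound, let $\tilde g_2$ be $g_2$ with $y_1$ and $y_2$ interchanged. Integrating first in $x_1,x_2$ gives $\|g_2\|_2^2=\EE(\sum\lambda_i)^2$ and $\langle g_2,\tilde g_2\rangle=\EE\sum\lambda_i^2$. By \eqref{gj} and Lemma~\ref{split},
\[
\EE h_2(\lambda)\le\|g_2\|_2^2\le4\|\rho_2^A\|_2^2\le Cp^{3/2}q.
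\]
Hence \eqref{Rbound} and Lemma~\ref{gegen} give $\|\Lambda'\|_2^2\le1+Ct^2a+Ct^3p^{-3/2}$. Substituting this into \eqref{trunc} proves (ii).
\end{proof}

Let $\Xi$ be the multiset of those angles $\Theta_{ij}$ that lie in $A$. Let $\Xi^*$ be the corresponding multiset for $N$ independent variables with law $\mu$.

\begin{lemma}\label{window}
We have $\dtv(\mathcal L(\Xi),\mathcal L(\Xi^*))\to0$ in each of the following cases.

\noindent(a) $p$ is fixed and $nq=o(n^{-1/p})$.

\noindent(b) $p\to\infty$ and $nq\le p\,n^{-1/p}/12$.

\noindent(c) $p/\ln n\to\infty$ and $\limsup nq/p<1$.
\end{lemma}

\begin{proof}
Take the angles among $X_1,\ldots,X_m$ together with $M_m=N-\binom m2$ independent variables with law $\mu$. Let $\Xi_m$ be the multiset of those that lie in $A$. Thus $\Xi_1$ has the law of $\Xi^*$, and $\Xi_n=\Xi$. With $Z=X_{m+1}$, the laws of $\Xi_{m+1}$ and $\Xi_m$ are the images under the same map of the two measures in the definition of $\delta(m,M_m)$. Since $M_m=m+\cdots+(n-1)\ge m(n-m)$,
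\[
\dtv(\mathcal L(\Xi),\mathcal L(\Xi^*))\le\sum_{m=1}^{n-1}\delta(m,M_m),\qquad t_m:=\frac m{M_m}\le\frac1{n-m}.
\]

In case (a), Lemma~\ref{step}(i) bounds the sum by $O(\sqrt q(\ln n)^{3/2}+n^{-1}+n(nq)^p)$, which tends to zero.

In cases (b) and (c) we have $q\le p/n$ for large $n$. Then $a\le\min\{1/p,p^{5/2}/n\}\le n^{-1/4}$, and so
\begin{equation}\label{sumt}
\sum_{m=1}^{n-1}\big(t_m\sqrt a+t_m^{3/2}p^{-3/4}\big)\le C\big(n^{-1/8}\ln n+p^{-3/4}\big)\to0.
\end{equation}
In case (c), Chernoff's bound shows that $b$ is exponentially small in $p$. Hence $n\sqrt b\to0$, and Lemma~\ref{step}(ii) gives the result.

In case (b), any subsequence with $p\ge(\ln n)^2$ is covered by (c), so assume $p<(\ln n)^2$. For $m>n-p$ use Lemma~\ref{step}(ii). Since $b\le(enq/(p-1))^{p-1}\le2^{1-p}$, we have $p\sqrt b\to0$, and these terms sum to $o(1)$ by \eqref{sumt}. For $m\le n-p$ use Lemma~\ref{step}(i). Here $t_m\le1/p$, so the geometric sum in that bound is at most $C\sqrt p\,t_m$. These terms sum to at most
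\[
Cp^{3/4}\sqrt q(\ln n)^{3/2}+\frac1n+n\sum_{j\ge p}\Big(\frac{4enq}p\Big)^j\le o(1)+C(e/3)^p,
\]
which tends to zero.
\end{proof}

The last two lemmas are needed only for Theorem~\ref{thm3}. Put
\[
T=T(\theta)=\PP(\Theta_{12},\Theta_{13},\Theta_{23}\le\theta),\qquad T_A=\PP(\Theta_{12},\Theta_{13},\Theta_{23}\in A).
\]

\begin{lemma}\label{triangle}
Let $n\ge4$ and $u=F(\theta)\le1/n$. Let $A$ be $[0,\theta]$, $[\pi-\theta,\pi]$ or their union, and let $q=\mu(A)$. Then $T_A\le8T\le8u^2$ and
\begin{equation}\label{tri1}
\dtv(\mathcal L(\Xi),\mathcal L(\Xi^*))\le C(n^3T+n^3u^3+n^5u^4).
\end{equation}
If $u=1/N$, then, uniformly in $p$,
\begin{equation}\label{tri2}
\PP(\Xi=\emptyset)=(1-q)^N-\binom n3T_Ae^{-Nq}+O(n^2T+n^{-3}).
\end{equation}
\end{lemma}

\begin{proof}
Let $K_x$ be the cap of angular radius $\theta$ about $x$. For a fixed point $o$, the function $\sigma(K_o\cap K_x)$ is nonincreasing in $\angle(o,x)$. Indeed, if $\angle(o,x)\le\angle(o,x')$, the reflection exchanging $x$ and $x'$ maps $K_{x'}\setminus K_x$ onto $K_x\setminus K_{x'}$ without increasing the distance to $o$. It follows that
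\[
\int_{K_z}\sigma(K_o\cap K_x)\,\sigma(dx)\le\int_{K_o}\sigma(K_o\cap K_x)\,\sigma(dx)=T\qquad\text{for all }z.
\]
For a pair $e$ put $J_e=\one\{\Theta_e\in A\}$. Since $J_{ij}=1$ implies $X_j\in K_{X_i}\cup K_{-X_i}$, summing over the choices of signs gives
\begin{equation}\label{cycles}
T_A\le8T,\qquad\EE J_{12}J_{23}J_{34}J_{14}\le16uT.
\end{equation}
Also $T\le u^2$ by Lemma~\ref{basic}(i).

Consider finite signed measures on the finite multisets in $A$. Multiply them by convolution with respect to the sum of multisets. The unit $1$ is the point mass at $\emptyset$. The total variation norm $\|\cdot\|$ is submultiplicative and equals one on probability measures. Let $\xi_e$ be the point mass at $\{\Theta_e\}\cap A$, and put
\[
\zeta_e=\xi_e-1,\qquad\bar\zeta=\EE\zeta_e,\qquad\Delta=\EE\zeta_{12}\zeta_{13}\zeta_{23}-\bar\zeta^3.
\]
Then $\|\zeta_e\|=2J_e$, $\|\bar\zeta\|=2q$ and $\|\Delta\|\le C(T+u^3)$. For a set $I$ of indices write $\xi(I)=\prod_{e\subset I}\xi_e$, and let $Q_m=\EE\xi([m])$ and $B=1+\bar\zeta$. Thus $\mathcal L(\Xi)=Q_n$ and $\mathcal L(\Xi^*)=B^N$.

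We have $Q_2=B$. We claim that for $2\le m<n$,
\begin{equation}\label{recur}
\Big\|Q_{m+1}-B^mQ_m-\binom m2\Delta\,Q_{m-2}\Big\|\le C(n^3uT+n^4u^4).
\end{equation}
Give the new point the index $0$. Then
\[
Q_{m+1}-B^mQ_m=\sum_{I\subset[m]}\EE\big[\phi_I\,\xi([m]\setminus I)\,\xi_\times\big],\qquad
\phi_I=\Big(\prod_{i\in I}\zeta_{0i}-\bar\zeta^{|I|}\Big)\xi(I),
\]
where $\xi_\times$ is the product of $\xi_e$ over the pairs joining $I$ to $[m]\setminus I$. The terms with $|I|\le1$ vanish, by conditioning on $X_1,\ldots,X_m$. Since $\EE\|\phi_I\|\le2(2q)^{|I|}$, the terms with $|I|\ge4$ have total norm at most $Cn^4u^4$.

Let $|I|=3$. Given $X_0$ and the points indexed by $I$, the mean of $\|\xi_\times-1\|$ is at most $6nq$. Replacing $\xi_\times$ by $1$ therefore costs at most $Cnu^4$, and leaves $(\EE\phi_I)Q_{m-3}$. Since $\EE\prod_{i\in I}\zeta_{0i}=\bar\zeta^3$, we may replace $\xi(I)$ by $\xi(I)-1$ in $\EE\phi_I$. This gives $\|\EE\phi_I\|\le48(qT_A+q^4)$. By \eqref{cycles}, the terms with $|I|=3$ are within the error in \eqref{recur}.

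Let $|I|=2$, say $I=\{1,2\}$. Then $\EE\phi_I=\Delta$. Write $\xi_\times=1+\sum_e\zeta_e+\mathcal R$, where $\|\mathcal R\|\le2\sum_{e\ne e'}J_eJ_{e'}$ and the sums run over the joining pairs. By \eqref{cycles} and Lemma~\ref{basic}(i),
\[
\EE\|\phi_I\|\|\mathcal R\|\le C\,\EE\Big[(J_{01}J_{02}+q^2)\sum_{e\ne e'}J_eJ_{e'}\Big]\le C(nuT+n^2u^4).
\]
Apply one independent uniform rotation to all the points indexed by $[m]\setminus I$. This preserves the joint law, and shows that $\phi_I$, $\xi([m]\setminus I)$ and any single joining angle are independent. The remaining part of the term is therefore $\Delta\,Q_{m-2}(1+2(m-2)\bar\zeta)$. Summing over $I$ proves \eqref{recur}.

By telescoping, \eqref{recur} gives
\begin{equation}\label{Qm}
\big\|Q_m-B^{\binom m2}\big\|\le C(n^3T+n^3u^3+n^5u^4),\qquad m\le n,
\end{equation}
which proves \eqref{tri1}. For $u=1/N$ it also gives
\[
\Big\|Q_n-B^N-\sum_{m=2}^{n-1}\binom m2\Delta\,Q_{m-2}B^{N-\binom{m+1}2}\Big\|\le C(n^2T+n^{-3}).
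\]
The mass at $\emptyset$ is multiplicative, and for $\Delta$ it equals $q^3-T_A$. By \eqref{Qm} and $T\le u^2$, the mass of $Q_{m-2}B^{N-\binom{m+1}2}$ at $\emptyset$ is $(1-q)^{N-3m+3}+O(1/n)=e^{-Nq}+O(1/n)$. Since $\sum_{m<n}\binom m2=\binom n3$, we obtain \eqref{tri2}.
\end{proof}

\begin{lemma}\label{Tasym}
Assume $F(\theta)=n^{-2+o(1)}$ and $(\ln n)/p\to\beta$. Then $n^3T=n^{-\alpha(\beta)+o(1)}$ if $0<\beta\le\infty$, and $n^3T\le n^{-3+o(1)}$ if $\beta=0$.
\end{lemma}

\begin{proof}
By the triangle inequality and $\sin(\phi/2)\ge\frac12\sin\phi$,
\[
4^{1-p}F(\theta)^2\le F(\theta/2)^2\le T\le F(\theta)^2.
\]
This settles the case $\beta=\infty$, in which $4^p=n^{o(1)}$.

Let $\beta<\infty$, so that $p\to\infty$, and put $r=\cos\theta$. Since $F(\theta)\to0$ and $\sqrt p\cos\Theta_{12}$ is asymptotically normal, $\sqrt p\,r\to\infty$. Under this condition, \cite[Lemma 3.2]{QY} states that $F(\theta)\sim(1-r^2)^{(p-1)/2}/(r\sqrt{2\pi p})$. Taking logarithms gives $-p\ln(1-r^2)\sim4\ln n$. In particular, $r^2\to1-e^{-4\beta}$.

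Let $\Sigma$ be the Gram matrix of $X_1,X_2,X_3$. By Lemma~\ref{basic}(ii), its three off-diagonal entries have joint density proportional to $(\det\Sigma)^{(p-4)/2}$ on the set where $\Sigma$ is positive definite. The function $\ln\det\Sigma$ is concave and symmetric in these entries. So the maximum of $\det\Sigma$, when all three are at least $r$, is attained at equal entries and equals $(1-r)^2(1+2r)$. The unconstrained maximum is $1$. For $0<\beta<\infty$, Laplace's principle now gives $\ln T\sim\frac p2\ln\{(1-r)^2(1+2r)\}$, as required by \eqref{alpha}.

For $\beta=0$, write $\det\Sigma$ as a product of independent $\mathrm{Beta}(\frac{p-i}2,\frac i2)$ variables, $i=1,2$. For fixed $0<\varepsilon<1$ this gives $\EE(\det\Sigma)^{-(1-\varepsilon)p/2}\to\varepsilon^{-3/2}$. By Markov's inequality,
\[
T=O\big((1-3r^2+2r^3)^{(1-\varepsilon)p/2}\big)\le n^{-6(1-\varepsilon)+o(1)}.
\]
As $\varepsilon$ is arbitrary, the proof is complete.
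\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Replacing $k$ by $\max\{k,\lfloor n^{1/4}\rfloor\}$ preserves the hypotheses for large $n$ and strengthens the conclusions. So assume $k\to\infty$. Choose $\theta$ with $NF(\theta)=(1+\varepsilon)k$, where $\varepsilon>0$ is fixed. Then $q\to0$ and $nq=4(1+\varepsilon)k/(n-1)$. If $\varepsilon$ is small enough, each condition of the theorem implies the corresponding condition of Lemma~\ref{window}.

Let $\Pi$ be a Poisson process on $A$ with intensity $N\mu$. Given their sizes, both $\Xi^*$ and $\Pi$ are independent samples from $\mu(\cdot\mid A)$. The total variation distance between $\mathrm{Bin}(N,q)$ and the Poisson law with mean $Nq$ is at most $q$, by Barbour and Hall~\cite{BaHa}. Hence $\Xi$ and $\Pi$ can be coupled so that they agree with probability tending to one.

Apply $\phi\mapsto NF(\phi)$ to the points of $\Pi$ in $[0,\theta]$, and $\phi\mapsto NF(\pi-\phi)$ to those in $[\pi-\theta,\pi]$. This gives the restrictions to $[0,(1+\varepsilon)k]$ of two independent Poisson processes of unit rate. With probability tending to one, each contains at least $k$ points. This proves the second assertion. The first follows because a joint law within distance $\eta$ of a product measure is within $3\eta$ of the product of its own marginals.
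\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
For a finite list $s$ of angles, let $\td(s)$ be the transcendence degree over $\QQ$ of the field generated by their cosines. The set
\[
\mathcal E=\{(s,l):\td(s,l)<\td(s)+\td(l)\}
\]
is Borel, since there are only countably many polynomials over $\QQ$. We repeatedly use the fact that real random variables with a joint density are almost surely algebraically independent over $\QQ$.

By stereographic projection, all the cosines of a sample are rational functions over $\QQ$ of $n(p-1)$ variables with a joint density. Hence
\begin{equation}\label{dof}
\td(\bS_k,\bL_k)\le n(p-1).
\end{equation}
For two independent samples, the $2n(p-1)$ variables are almost surely algebraically independent. The union of any transcendence bases of the two fields that they generate is then algebraically independent. So transcendence degrees add for lists taken from different samples, and $\mathcal E$ has measure zero under $\mathcal L(\bS_k)\otimes\mathcal L(\bL_k)$. Therefore
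\begin{equation}\label{test}
D_{n,k}\ge\PP\big((\bS_k,\bL_k)\in\mathcal E\big).
\end{equation}

\noindent(a) Suppose that $k\ge a\,n^{1-1/p}$ for large $n$, where $a>0$ is fixed. Choose $\theta$ with $NF(\theta)=\frac a2n^{1-1/p}$. By Lemma~\ref{basic}(i) and Chebyshev's inequality, with probability tending to one,
\begin{equation}\label{contain}
\bS_k\text{ contains all angles}\le\theta\quad\text{and}\quad\bL_k\text{ contains all angles}\ge\pi-\theta.
\end{equation}

Let $W$ count the sets $\{i_0<\cdots<i_p\}$ such that $\Theta_{i_0i_j}\ge\pi-\theta/2$ for $1\le j\le p$. With $v=F(\theta/2)\sim2^{1-p}a\,n^{-1-1/p}$, we have
\[
\EE W=\binom n{p+1}v^p\to\lambda:=\frac{(2^{1-p}a)^p}{(p+1)!}.
\]
Disjoint sets give independent events. For two distinct intersecting sets whose union has size $w\ge p+2$, the two stars together contain a spanning tree of the union. Both sets are thus counted with probability at most $v^{w-1}$. Such pairs contribute $O(n(nv)^{p+1})=o(1)$ to $\EE W^2$. Hence $\EE W^2\to\lambda+\lambda^2$, and the Cauchy--Schwarz inequality gives $\liminf\PP(W>0)\ge\lambda/(1+\lambda)$.

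Suppose that \eqref{contain} holds and that $\{i_0,\ldots,i_p\}$ is counted by $W$. The angles among $X_{i_1},\ldots,X_{i_p}$ are at most $\theta$. So the Gram matrix $\Sigma$ of these points has its entries in the field generated by the cosines of $\bS_k$. The numbers $y_j=X_{i_0}^TX_{i_j}$ are cosines of entries of $\bL_k$. Almost surely, for all choices of indices, $\Sigma$ is invertible and $y_1,\ldots,y_p$ are algebraically independent over $\QQ$.

On the other hand, $y^T\Sigma^{-1}y=\|X_{i_0}\|^2=1$. Extend $y_1,\ldots,y_p$ to a transcendence basis for the cosines of $\bL_k$. This basis is algebraically dependent over the field generated by the cosines of $\bS_k$, so $(\bS_k,\bL_k)\in\mathcal E$. By \eqref{test}, $\liminf D_{n,k}\ge\lambda/(1+\lambda)$. This proves the first assertion, and letting $a\to\infty$ proves the second.

\medskip\noindent(b) Fix $\varepsilon>0$ with $k\ge(1+2\varepsilon)np/2$ for large $n$. Since $k\le N/2$, we can choose $\theta$ with $F(\theta)=u=(1+\varepsilon)p/n<\frac12$. Then \eqref{contain} again holds with probability tending to one.

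Call a set of pairs admissible if every index is the larger member of at most $p-1$ of its pairs. Reveal $X_1,X_2,\ldots$ in turn and use Lemma~\ref{basic}(ii). This shows that the inner products indexed by a fixed admissible set have a joint density. So, almost surely, they are algebraically independent for every admissible set.

Let $d_m=\#\{i\le m:\Theta_{i,m+1}\le\theta\}$. On the event \eqref{contain} we get $\td(\bS_k)\ge\sum_{m<n}\min\{d_m,p-1\}$. Since $d_m$ has law $\mathrm{Bin}(m,u)$, we have $\EE|d_m-mu|\le\sqrt{nu}=o(p)$. Consequently, in probability,
\[
\frac1{np}\sum_{m<n}\min\{d_m,p-1\}\to\int_0^1\min\{(1+\varepsilon)x,1\}\,dx=1-\frac1{2(1+\varepsilon)}>\frac12.
\]
The same argument applies to $\bL_k$. Thus $\td(\bS_k)+\td(\bL_k)>np$ with probability tending to one. By \eqref{dof} and \eqref{test}, $D_{n,k}\to1$.

\medskip\noindent(c) Fix $\varepsilon\in(0,1)$ with $k\ge\varepsilon n^2$ for large $n$. Part (a) covers subsequences with constant $p$, and part (b) covers those with $p\to\infty$ and $p\le\varepsilon n$. We may therefore assume $p>\varepsilon n$.

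Take $F(\theta)=u=\varepsilon/4$ and $k'=\lceil uN\rceil\le k$. Then $nq\le p/2$, so Lemma~\ref{window}(c) applies. The events $\{\Theta_{(k')}\le\theta\}$ and $\{\Theta_{(N+1-k')}\ge\pi-\theta\}$ are determined by $\Xi$. By that lemma and the multinomial central limit theorem, the covariance of their indicators tends to that of $\one\{W_1\ge0\}$ and $\one\{W_2\ge0\}$, where $(W_1,W_2)$ is centered Gaussian with correlation $-u/(1-u)$. This limit is nonzero, and its absolute value is a lower bound for $\liminf D_{n,k}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
Every subsequence has a further subsequence along which $p$ is constant or tends to infinity. The first assertion therefore follows from parts (a) and (b) of Theorem~\ref{thm1}. For fixed $p$, the second assertion is Theorem~\ref{thm2}(a). If $\liminf p/\ln n>0$, then $n^{1/p}$ is bounded, so $k=\min\{np,\lfloor N/2\rfloor\}$ is $O(k_n^*)$. Apply Theorem~\ref{thm2}(b) or (c) along subsequences, according to which term attains the minimum.
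\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Let $D_n^*$ be the analogue of $D_{n,1}$ for $N$ independent angles. Its asymptotic behaviour is classical~\cite{FK}, and we recall the computation. After the transformation in Theorem~\ref{thm1}, the joint density of the two extremes and the product of their marginal densities on $[0,N]^2$ are
\[
\Big(1-\frac1N\Big)\Big(1-\frac{x+y}N\Big)_+^{N-2}\quad\text{and}\quad\Big(1-\frac xN\Big)^{N-1}\Big(1-\frac yN\Big)^{N-1}.
\]
For $x,y\le2\ln N$ their ratio is $1-(1-x)(1-y)/N+O(N^{-2}\ln^4N)$. The remaining region has mass $O(N^{-2})$ under both laws. Hence
\[
D_n^*\sim\frac1{2N}\Big(\int_0^\infty|1-x|e^{-x}\,dx\Big)^2\sim\frac4{e^2n^2}.
\]

Choose $\theta$ with $NF(\theta)=4\ln n$, and let $A$ be the union of the two tails. The multiset $\Xi^*$ meets both tails, and so determines both extremes, except with probability at most $2n^{-4}$. Coupling $\Xi$ with $\Xi^*$ by \eqref{tri1} gives
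\[
|D_{n,1}-D_n^*|\le Cn^3T(\theta)+n^{-3+o(1)}.
\]
By Lemma~\ref{Tasym}, the right-hand side is $o(n^{-2})$ when $\beta<\beta_*$, which proves (a). The same lemma gives the upper bound in (b), since $\alpha(\beta)\le2$ there.

For the lower bound choose $\theta$ with $NF(\theta)=1$. Put $A_1=[0,\theta]$, $A_2=[\pi-\theta,\pi]$ and $A=A_1\cup A_2$. Changing the sign of one point shows that each of the three patterns with one angle in $A_1$ and two in $A_2$ has probability $T$. Thus $T_A-T_{A_1}-T_{A_2}\ge3T$. Apply \eqref{tri2} to the three sets, and use $(1-1/N)^{2N}-(1-2/N)^N=e^{-2}/N+O(N^{-2})$ and $n^3T=O(1/n)$. We obtain
\begin{align*}
D_{n,1}&\ge\PP(\Theta_{\min}>\theta)\,\PP(\Theta_{\max}<\pi-\theta)-\PP(\Theta_{\min}>\theta,\ \Theta_{\max}<\pi-\theta)\\
&=e^{-2}\Big\{\frac1N+\binom n3(T_A-T_{A_1}-T_{A_2})\Big\}+O(n^2T+n^{-3})\\
&\ge c(n^{-2}+n^3T)
\end{align*}
for large $n$. Lemma~\ref{Tasym} now gives the lower bound in (b).
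\end{proof}

\end{document}
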